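\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\Ss}{\mathcal S}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{An $\ell^2$ Ger\v{s}gorin Law for Symmetric Tensors with Small Entries, Large Girth and Typical Diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tensor of order $m$ and dimension $n$ has $n(m-1)^{n-1}$ eigenvalues. Inclusion sets say where they can lie, but not where most of them do lie. We study this question for symmetric tensors of order $m\ge3$ whose nonzero off-diagonal entries have distinct indices. From the diagonal and the squared moduli of the other entries we construct a probability measure $\nu$, whose support is exactly the set where an associated tensor fails to be an $H$-tensor. Suppose that the diagonal and the $\ell^2$ row sums are bounded, the off-diagonal entries are small, and the underlying hypergraph has large girth. We prove that the eigenvalue distribution is then close to $\nu$ for most choices of the diagonal, whatever the dimension and the phases of the off-diagonal entries. For every such diagonal, most eigenvalues lie in a small neighbourhood of the support of $\nu$ with its holes filled. Both results extend, without the girth condition, to independent centred entries with small third moments, provided that the matrix generated by the variance tensor has small entries and bounded row sums. If these entries have uniform phases, the approximation by $\nu$ holds for every bounded diagonal. The main tool is a Hermitization formula for the tensor determinant.
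\end{abstract}
\end{frontmatter}

\section{Introduction}

Eigenvalues of tensors were introduced by Qi \cite{Qi} and Lim \cite{Lim}. They are used to test the positivity of forms and to define the spectra of hypergraphs \cite{CD}. Their number grows exponentially with the dimension, so much work has gone into locating them from the moduli of the entries. This has produced Ger\v{s}gorin sets \cite{Qi}, Brauer-type sets \cite{LLK} and minimal Ger\v{s}gorin sets \cite{LZL}. Xiong and Liu \cite{XL} obtained many such sets at once. They attached a square matrix to each tensor and showed that the tensor is an $H$-tensor whenever this tensor-generated matrix is an $H$-matrix with positive diagonal.

An inclusion set must contain the most exceptional eigenvalue, so it can say little about the distribution of the others. For example, a $\Delta$-regular hypergraph has the eigenvalue $\Delta$. We shall see that, when $\Delta$ and the girth are large, almost all of its eigenvalues have modulus less than $\sqrt\Delta$.

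For matrices, eigenvalue distributions are well understood in many cases. Regular graphs of large girth obey McKay's law \cite{McKay}. Matrices with independent identically distributed entries obey the circular law \cite{Girko,TV}, and variance profiles are treated in \cite{CHNR,HS}. For tensors, Cooper \cite{Cooper} studied the problem of describing the spectra of random hypergraphs and bounded the spectral radius of the centred adjacency tensor. The limit laws in \cite{BB,Gurau,Bonnin,DLST} concern other notions of spectrum. One obstacle is that real symmetric tensors can have non-real eigenvalues, so the limits of traces do not determine the limiting distribution.

In this paper we show that $H$-tensor theory describes the whole distribution for a large class of symmetric tensors, once moduli are replaced by their squares. The rule is as follows. Around each diagonal entry, draw a disc whose radius is $\Gamma(\frac m{m-1})^{(m-1)/2}$ times the $\ell^2$ norm of the other coefficients in that row. Fill each disc with a fixed radial law and average the logarithmic potentials. Then minimize over diagonal scalings. The result is the potential of a probability measure $\nu$, whose support is an $\ell^2$ version of the minimal Ger\v{s}gorin set (Theorem \ref{support}).

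Theorem \ref{main} concerns symmetric tensors of order $m\ge3$ with bounded diagonal and bounded $\ell^2$ row sums, whose off-diagonal entries are small and are supported on a hypergraph of large girth. These entries are deterministic, and their moduli need not be comparable. For most diagonals, the eigenvalue distribution is close to $\nu$. For all diagonals, most eigenvalues lie in a small neighbourhood of the support of $\nu$ with its holes filled. In particular, the phases of the off-diagonal entries have no effect on the law. Theorem \ref{random} deduces the corresponding statements for independent centred entries with small third moments. It allows sparse and dense variance profiles whose generated matrix has small entries and bounded row sums. When the phases are uniform, it needs no randomness on the diagonal.

The proof follows Girko's strategy of regularizing the logarithm of the determinant \cite{Girko}. Our regularization is a weighted Monge--Amp\`ere energy of the kind studied in \cite{BWN}, and the normalization of the underlying measure is an instance of the Duistermaat--Heckman formula \cite{DH}. Monge--Amp\`ere formulas for the resultant appear in \cite{BaBe}. We also use Stein's method, Lindeberg's replacement method \cite{Chatterjee}, and regularization by noise in the spirit of Wegner \cite{Wegner} and \'Sniady \cite{Sniady}. The feature special to $m\ge3$ is that the matrix in our formula depends on a point of $\C^n$. Integration over this point supplies the randomness that the tensor lacks.

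Section 2 collects preliminaries. Section 3 defines $\nu$, finds its support and states the main theorem, which is proved in Section 4. Section 5 treats random tensors. Section 6 gives inclusion sets and examples.

\section{Preliminaries}

Throughout, $m\ge3$ is fixed and $d=m-1$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. For $x\in\C^n$ we write $u_i=|x_i|^2$, and $x^e=\prod_{i\in e}x_i$ for a set $e$ of indices.

\subsection{Preliminaries for tensors}

A tensor $\A$ of order $m$ and dimension $n$ defines the homogeneous map
\[
(\A x^{d})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
For a homogeneous map $F:\C^n\to\C^n$ of degree $d$, the resultant $\Res F$ is an irreducible polynomial in the coefficients. It has degree $d^{n-1}$ in each $F_i$, vanishes exactly when $F$ has a nontrivial zero, and equals $1$ when $F_i=x_i^d$ \cite{GKZ}. Put $\det\A=\Res(\A x^d)$. The eigenvalues of $\A$ are the $nd^{n-1}$ roots of the monic polynomial $\det(z\mathcal I-\A)$, where $\mathcal I$ is the unit tensor \cite{Qi,HHLQ}. They include the $H$-eigenvalues. We denote by $\mu_\A$ the uniform probability measure on these roots, counted with multiplicity.

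Given $a\in\C^n$ and numbers $c_e$ indexed by the $m$-element subsets of $\{1,\dots,n\}$, let $\A(a,c)$ be the symmetric tensor with
\begin{equation}\label{form}
(\A(a,c)x^d)_i=a_ix_i^d+\sum_{e\ni i}c_e\,x^{e\setminus i}.
\end{equation}
Its entry at each ordering of $e$ is $c_e/d!$. The sets with $c_e\ne0$ are the edges of a hypergraph. A cycle of length $k\ge2$ consists of distinct vertices $i_1,\dots,i_k$ and distinct edges $e_1,\dots,e_k$ with $i_t,i_{t+1}\in e_t$, where $i_{k+1}=i_1$. The girth is the least length of a cycle.

For weights $s_e\ge0$, put
\[
\Ss=\A(0,s),\qquad V(v)=\Ss v^d,\qquad \rho_i^2=\sum_{e\ni i}s_e .
\]
The tensor-generated matrix of $\Ss$, in the sense of \cite{XL}, is
\[
S_{ii}=0,\qquad S_{ij}=\frac1d\sum_{e\supset\{i,j\}}s_e\quad(i\ne j).
\]
It is symmetric, with row sums $\rho_i^2$. Symmetry and Euler's identity give
\begin{equation}\label{euler}
\sum_iv_i\,\partial_jV_i(v)=\sum_iv_i\,\partial_iV_j(v)=dV_j(v).
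\end{equation}
The functions $\log V_i$ (when $V_i\not\equiv0$) and $\log(1+V_i)$ are convex in $\log v$.

The tensor $\A(a,c)$ is an $H$-tensor if some $v>0$ satisfies $|a_i|v_i^d>\sum_{e\ni i}|c_e|v^{e\setminus i}$ for all $i$.

\subsection{Preliminaries for potential theory}

The potential of a probability measure $\mu$ on $\C$ is $U_\mu(z)=\int\log|z-\lambda|^2\dd\mu(\lambda)$. Its Laplacian is $4\pi\mu$. In particular,
\[
U_\A(z):=U_{\mu_\A}(z)=\frac1{nd^{n-1}}\log|\det(z\mathcal I-\A)|^2 .
\]
If measures converge weakly and $\log^+|\lambda|$ is uniformly integrable, their potentials converge in $L^1_{\rm loc}$. We write $\dist$ for the bounded Lipschitz distance, which metrizes weak convergence. We need two standard facts.

\begin{lemma}\label{pluri}
{\rm(a) \cite{Kiselman}} If $f(z,y)$ is plurisubharmonic on $\C\times\C^n$ and independent of $\operatorname{Im}y$, then $\inf_yf(z,y)$ is subharmonic or identically $-\infty$.

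{\rm(b) \cite[Chapter III, \S2]{Demailly}} If $f$ is plurisubharmonic on $\C^N$ and pluriharmonic off the zero set of an irreducible polynomial $P$, then $f=\alpha\log|P|^2+h$, where $\alpha\ge0$ and $h$ is pluriharmonic on $\C^N$.
\end{lemma}

\section{The $\ell^2$ Ger\v{s}gorin law and $H$-tensors}

We first define the law that fills a single disc.

\begin{definition}
Let $\kappa=\Gamma(1+1/d)^{d/2}<1$. For $0\le t\le\kappa^2$, define $\theta(t)\in[0,1]$ by
\[
\int_0^\infty e^{-\theta(t)u-tu^d}\dd u=1,
\]
and put $\theta(t)=0$ for $t>\kappa^2$. Let $\mu_m$ be the rotation-invariant probability measure with $\mu_m(|\zeta|^2>t)=\theta(t)$. For $b\ge0$, put
\[
W(z,b)=\int\log|z-\sqrt b\,\zeta|^2\dd\mu_m(\zeta)=\int\log\max(|z|^2,b|\zeta|^2)\dd\mu_m(\zeta).
\]
\end{definition}

The function $\theta$ is continuous and decreases strictly from $1$ to $0$ on $[0,\kappa^2]$. Jensen's inequality gives $1-\theta(t)\le d!\,t$. Hence $W$ is finite and continuous for $b>0$, and
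\begin{equation}\label{Wder}
\frac{\partial W}{\partial\log b}=\theta(|z|^2/b).
\end{equation}
For $z\ne0$ we can write $W(z,b)=\log|z|^2+\Lambda(\log(b/|z|^2))$. Here $\Lambda$ is convex, vanishes on $(-\infty,-\log\kappa^2]$, and is strictly convex on the rest of the line.

\begin{definition}
For centres $a\in\C^n$ and weights $s_e\ge0$, put
\begin{equation}\label{U}
U(z)=\inf_{v>0}\ \frac1n\sum_{i=1}^nW\Big(z-a_i,\frac{V_i(v)}{v_i^d}\Big),
\end{equation}
\[
\G=\big\{z\in\C:\ \diag(|z-a_i|^2)-\kappa^2\Ss\ \text{is not an $H$-tensor}\big\}.
\]
\end{definition}

\begin{theorem}\label{support}
For all $a$ and $s$, the function $U$ is the potential of a probability measure $\nu=\nu_{a,s}$, and the support of $\nu$ is exactly $\G$.
\end{theorem}

\begin{proof}
Both $U$ and $\G$ split over the connected components of the hypergraph, and an isolated vertex gives a point mass at $a_i$. So assume that the hypergraph is connected and has an edge. Write $b_i(v)=V_i(v)/v_i^d$ and $\ell_i(z)=\log|z-a_i|^2$.

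By Lemma \ref{pluri}(a) with $v=e^{\operatorname{Re}y}$, the function $U$ is subharmonic. We have $nU\ge\sum\ell_i$, with equality outside the compact set $\G$, which contains every $a_i$. Thus $U$ is the potential of a probability measure supported in $\G$.

The infimum in \eqref{U} is attained. Indeed, if $\min v_i=1$ and all $b_i(v)$ are bounded, then a bound on $v_i$ gives a bound at each neighbour of $i$.

Suppose that $U$ is harmonic near a point $z_0\in\G$ that is not a centre. Let $v^0$ be a minimizer at $z_0$, and put $t_i^0=\log b_i(v^0)-\ell_i(z_0)$ and $p_i=\Lambda'(t_i^0)$. The function $\sum p_i\log b_i$ is convex in $\log v$ and critical at $v^0$, so it is minimal there. For $z$ near $z_0$, define $t_i$ in the same way from a minimizer at $z$. Then
\begin{align*}
nU(z)-\sum\ell_i(z)=\sum\Lambda(t_i)&\ge\sum\Lambda(t_i^0)+\sum p_i(t_i-t_i^0)\\
&\ge\sum\Lambda(t_i^0)-\sum p_i\big(\ell_i(z)-\ell_i(z_0)\big).
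\end{align*}
The two ends are harmonic and agree at $z_0$, so equality holds throughout. Strict convexity gives $t_i=t_i^0$ whenever $p_i>0$, and therefore $\sum p_i\ell_i$ is locally constant. This forces $p=0$, that is,
\begin{equation}\label{weak}
\kappa^2b_i(v^0)\le|z_0-a_i|^2\quad\text{for all }i.
\end{equation}
The same argument applies at every $z$ near $z_0$, with its own minimizer.

If \eqref{weak} were strict at $i$, a small decrease of $v_i^0$ would make it strict at the neighbours of $i$ as well. By connectedness we would get $z_0\notin\G$. So equality holds in \eqref{weak}. Put $\pi_i=v_i^0V_i(v^0)>0$. By \eqref{euler}, $\sum\pi_i\log b_i$ is critical, hence minimal, at $v^0$. It follows that $\sum\pi_i\ell_i$ has a local minimum at $z_0$, which is impossible for a nonconstant harmonic function.

Finally, let $e$ be an edge. Multiplying the $H$-tensor inequalities over $j\in e$ gives $\prod_{j\in e}|z-a_j|^2>(\kappa^2s_e)^m$ outside $\G$. Hence each centre is an interior point of $\G$, and it also belongs to the support.
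\end{proof}

Let $\G^\delta$ be the closed $\delta$-neighbourhood of $\G$ together with the bounded components of its complement. Call a random vector $a$ \emph{$L$-spread} if its coordinates are independent, $|a_i|\le L$, and $\mathbb P(|a_i-w|\le t)\le Lt$ for all $w\in\C$ and $t>0$. For example, each $a_i$ may be uniform on its own subinterval of $[-L,L]$ of length $2/L$. We can now state the main result.

\begin{theorem}\label{main}
For $m\ge3$, $L\ge1$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $n$ be arbitrary, let $s_e=|c_e|^2$, and suppose that
\begin{equation}\label{hyp}
\rho_i^2\le L\ \text{ for all }i,\qquad s_e\le\varepsilon\ \text{ for all }e,\qquad \text{girth}\ge1/\varepsilon .
\end{equation}
\begin{enumerate}
\item[(i)] For every $a$ with $|a_i|\le L$, we have $\mu_{\A(a,c)}(\G^\delta)\ge1-\delta$.
\item[(ii)] If $a$ is $L$-spread, then $\E\dist(\mu_{\A(a,c)},\nu_{a,s})\le\delta$.
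\end{enumerate}
\end{theorem}

\section{The Hermitian tensor-generated matrix and the eigenvalue distribution}

\subsection{The Hermitian tensor-generated matrix and the determinant}

The matrix $S$ is $1/d$ times the Jacobian of $V$ at $(1,\dots,1)$. We now keep the phases of the entries and let the base point vary. In this subsection $F$ is any homogeneous map of degree $d$.

\begin{definition}
For $\eta>0$ and $x\in\C^n$, put
\[
M=d^{-1/2}\big(\partial_jF_i(x)\big)_{i,j},\qquad\Omega=\eta I+M^*M,\qquad R=\Omega^{-1}.
\]
We call $\Omega$ the Hermitian tensor-generated matrix. We write $\av h$ for the integral of $h$ over $\C^n$ against the density
\[
p(x)=\pi^{-n}\det\Omega(x)\,\exp\big(-\|F(x)\|^2-\eta\|x\|^2\big).
\]
\end{definition}

Note that $\|R\|\le1/\eta$, $\|RM^*\|\le\eta^{-1/2}$ and $\|MRM^*\|\le1$.

\begin{lemma}\label{ibp}
The density $p$ has total mass $1$. If $h$ is smooth and has polynomial growth together with its first derivatives, then
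\begin{equation}\label{stein}
\av{x_jh}=\sum_k\av{R_{jk}\bar\partial_kh}.
\end{equation}
For every holomorphic form $q=\sum q_\alpha x^\alpha$ of degree $k$, and for every $i$,
\begin{equation}\label{moments}
\av{|q|^2}\le\eta^{-k}\sum\alpha!\,|q_\alpha|^2,\qquad\av{|F_i|^{2k}}\le k!.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi=\|F\|^2/d+\eta\|x\|^2$, so that $\Omega_{kj}=\bar\partial_k\partial_j\varphi$. The exponent in $p$ is $-H$, where $H=\sum x_j\partial_j\varphi$, and $\bar\partial_kH=(\Omega x)_k$. The cofactors of a Jacobian matrix are divergence free, so $\sum_k\bar\partial_k(R_{jk}\det\Omega)=0$. Hence $\sum_k\bar\partial_k(R_{jk}p)=-x_jp$, which gives \eqref{stein}.

Let $F$ and $\eta$ depend on a real parameter $t$, and let $h$ be fixed. Then $\dot p/p=\sum R_{jk}\bar\partial_k\partial_j\dot\varphi-\sum x_j\partial_j\dot\varphi$. Applying \eqref{stein} to $h\,\partial_j\dot\varphi$, we obtain
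\begin{equation}\label{variation}
\partial_t\av h=-\sum_{j,k}\av{\partial_j\dot\varphi\,R_{jk}\,\bar\partial_kh}.
\end{equation}
Thus $\av1$ is constant, and it equals $1$ at $F=0$.

Euler's identity and \eqref{stein} give $k\av{|q|^2}=\sum_{j,l}\av{\partial_jq\,R_{jl}\,\overline{\partial_lq}}$. The first bound in \eqref{moments} follows by induction from $\|R\|\le1/\eta$. For $q=F_i^k$, which has degree $kd$, the same identity and $(MRM^*)_{ii}\le1$ give $\av{|F_i|^{2k}}\le k\av{|F_i|^{2k-2}}$.
\end{proof}

The next lemma provides the substitute for the matrix function $\log\det(\eta I+A^*A)$. We write $|G|_2$ for the Euclidean norm of the coefficients of a map $G$.

\begin{lemma}\label{herm}
There is a smooth real function $\Psi(F,\eta)$, $\eta>0$, such that, for every homogeneous $G$ of degree $d$ and at $w=0$,
\begin{equation}\label{first}
\partial_\eta\Psi=d\av{\|x\|^2},\qquad\partial_w\Psi(F+wG,\eta)=\av{F^*G},
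\end{equation}
\begin{equation}\label{levi}
\partial_w\partial_{\bar w}\Psi(F+wG,\eta)=\eta\av{G^*(\eta I+MM^*)^{-1}G}.
\end{equation}
As $\eta\downarrow0$, it decreases to
\begin{equation}\label{limit}
\Psi(F,0):=d^{1-n}\log|\Res F|^2 .
\end{equation}
It is unchanged when $F$ is composed with unitary maps on either side, and
\begin{equation}\label{lip}
|\Psi(F+G,\eta)-\Psi(F,\eta)|\le2\sqrt{d!\,n}\;\eta^{-d/2}|G|_2.
\end{equation}
\end{lemma}

\begin{proof}
For real $h$, the left side of \eqref{variation} is real. The right side is therefore symmetric in $\dot\varphi$ and $h$. Hence $d\av{\dot\varphi}$ is a closed one-form on the convex set of pairs $(F,\eta)$. Let $\Psi$ be its primitive with $\Psi(0,\eta)=n(d\log\eta+C_0)$, where $C_0$ will be chosen below. This gives \eqref{first}. Formula \eqref{levi} follows from \eqref{variation} and the identity $I-MRM^*=\eta(\eta I+MM^*)^{-1}$. The bound \eqref{lip} follows from \eqref{first} and \eqref{moments}.

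The one-form is invariant under unitary changes and under rescaling of $x$. Comparing values at $F=0$, we get unitary invariance and
\begin{equation}\label{scale}
\Psi(tF,|t|^{2/d}\eta)=\Psi(F,\eta)+n\log|t|^2 .
\end{equation}

Let $\Psi_0(F)$ be the decreasing limit as $\eta\downarrow0$. By \eqref{levi}, it is plurisubharmonic or identically $-\infty$. Where $\Res F\ne0$, the ratio $\|F(x)\|/\|x\|^d$ is locally bounded below. There $\Psi_0$ is finite and \eqref{first} extends to $\eta=0$. The substitution $y=F(x)$ then gives
\[
\partial_w\Psi_0(F+wG)=(\pi d)^{-n}\int_{\C^n}y^*\Big(\sum_{F(x)=y}G(x)\Big)e^{-\|y\|^2}\dd y .
\]
The inner sum, taken with multiplicities, is holomorphic in $(F,y)$ and homogeneous of degree one in $y$. So it equals $A(F)y$ for a holomorphic matrix $A(F)$, and the derivative equals $d^{-n}\tr A(F)$. Thus $\Psi_0$ is pluriharmonic where $\Res F\neq0$.

By Lemma \ref{pluri}(b), $\Psi_0=\alpha\log|\Res|^2+h$ with $h$ pluriharmonic everywhere. By \eqref{scale}, $h(tF)-h(F)=n(1-\alpha d^{n-1})\log|t|^2$. Letting $t\to0$ shows that $\alpha=d^{1-n}$ and that $h$ is constant.

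If $F_i=z_ix_i^d$, the density $p$ is a product. Then $\Psi=\sum_i\psi(z_i,\eta)$, where $\psi$ is the function $\Psi$ for $n=1$. Choose $C_0$ so that $\psi(1,0+)=0$. Then $h=0$ for every $n$.
\end{proof}

When $n=1$, the variable $u$ exceeds $t$ with probability $e^{-\eta t-|z|^2t^d}$. Hence
\begin{equation}\label{psi}
\partial_\eta\psi(z,\eta)=d\int_0^\infty e^{-\eta t-|z|^2t^d}\dd t,\qquad\psi(z,0+)=\log|z|^2 .
\end{equation}

For a symmetric tensor, randomness on the diagonal alone makes the convergence in \eqref{limit} uniform in the dimension.

\begin{lemma}\label{wegner}
Let $\mathcal B$ be any symmetric tensor, and let $F_i=z_ix_i^d-(\mathcal Bx^d)_i$. Suppose that the $z_i$ are independent and bounded, with $\mathbb P(|z_i-w|\le t)\le L_it$ for all $w$ and $t$. Then, for $0<\eta\le1$,
\[
\E\big[\Psi(F,\eta)-\Psi(F,0)\big]\le C_m\,\eta^{1/3}\sum_i(1+L_i).
\]
\end{lemma}

\begin{proof}
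Since $M$ is symmetric, $(\eta I+MM^*)^{-1}=\bar R$. By \eqref{levi} and \eqref{stein},
\[
\partial_{z_i}\partial_{\bar z_i}\Psi=\eta\av{u_i^dR_{ii}}=\frac\eta m\av{u_i^m}.
\]
Also $|\partial_{z_i}\Psi|\le\av{u_i^d}^{1/2}$, by \eqref{first} and \eqref{moments}.

Let $F'$ be obtained by adding $t\zeta_i$ to $z_i$, where $0<t\le1$ and the $\zeta_i$ are independent standard complex Gaussians. Put $X=\E\av{u_i^m}$, computed for $F'$. Gaussian integration by parts gives $\eta X/m\le t^{-1}X^{d/(2m)}$. Therefore
\[
\E\av{u_i}\le X^{1/m}\le\Big(\frac m{t\eta}\Big)^{2/(m+1)}\le\Big(\frac m{t\eta}\Big)^{1/2}.
\]
Integrating in $\eta$, we get $\E[\Psi(F',\eta)-\Psi(F',0)]\le C_mn(\eta/t)^{1/2}$.

Subharmonicity gives $\E\Psi(F,\eta)\le\E\Psi(F',\eta)$. Next, $\Res F$ is a nonzero polynomial of degree at most $d^{n-1}$ in each $z_i$. For every $w\in\C$,
\[
\E\log|z_i+t\zeta_i-w|-\E\log|z_i-w|=\E\log^+\frac{t|\zeta_i|}{|z_i-w|}\le L_it .
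\]
Changing one variable at a time and factoring the polynomial, we obtain $\E\Psi(F',0)\le\E\Psi(F,0)+2t\sum L_i$. Now take $t=\eta^{1/3}$.
\end{proof}

\subsection{The regularized variational problem}

From now on $z_i=z-a_i$, where $z$ ranges over a bounded set, $|a_i|\le L$ and $\rho_i^2\le L$. Constants may depend on $m$, $L$, this bounded set and, unless it is displayed, $\eta$. They never depend on $n$. For $b\ge1$, put
\[
\Theta_i(u,b)=\eta bu+\frac{|z_i|^2u^d}b,\qquad g_i(b)=\int_0^\infty e^{-\Theta_i(u,b)}\dd u .
\]
The functions $g_i$ are uniformly Lipschitz, and
\begin{equation}\label{gfacts}
g_i(b)\le\frac1{\eta b},\qquad |z_i|^2g_i(b)^d\le b,\qquad\theta\Big(\frac{|z_i|^2g_i(b)^d}b\Big)=\eta b\,g_i(b).
\end{equation}
The last identity follows by rescaling $u$ by $g_i(b)$. Define
\[
J(v)=\sum_i\Big[W\Big(z_i,\frac{1+V_i(v)}{v_i^d}\Big)+d\eta v_i\Big],\qquad\Phi(\eta)=\inf_{v>0}J(v).
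\]

\begin{lemma}\label{dyson}
{\rm(a)} The function $J$ has a unique minimizer $v^*$. It satisfies $v_i^*=g_i(1+V_i(v^*))$, and $\Phi'(\eta)=d\sum v_i^*$.

{\rm(b)} For each $\delta>0$ there is $\delta'>0$ such that, for all $w\in[0,1/\eta]^n$,
\[
\sum_i|w_i-g_i(1+V_i(w))|\le\delta'n\quad\Longrightarrow\quad\sum_i|w_i-v_i^*|\le\delta n .
\]

{\rm(c)} $0\le\Phi(\eta)-nU(z)\le m\,\eta^{d/m}\sum_i|z_i|^{-2/m}$ if no $z_i$ vanishes.

{\rm(d)} $0\le\Phi(\eta)-\sum_i\psi(z_i,\eta)\le Ln\eta^{-d}$.
\end{lemma}

\begin{proof}
In the variables $y=\log v$, the function $J$ is the sum of a convex function and $d\eta\sum e^{y_i}$. By \eqref{Wder},
\begin{equation}\label{grad}
\frac{\partial J}{\partial y_j}=d\eta v_j-dp_j+\sum_i\frac{p_iv_j\partial_jV_i}{1+V_i},\qquad p_i=\theta\Big(\frac{|z_i|^2v_i^d}{1+V_i}\Big).
\end{equation}
By \eqref{euler}, this expression vanishes if each $p_i$ is replaced by $\eta v_i(1+V_i)$. Hence
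\begin{equation}\label{grad2}
\|\nabla_yJ\|_1\le2d\sum_i|p_i-\eta v_i(1+V_i)| .
\end{equation}
Brouwer's theorem gives a solution of $v_i=g_i(1+V_i(v))$ in $[0,1/\eta]^n$. By \eqref{gfacts} and \eqref{grad2} it is a critical point, and so it is the unique minimizer. The formula for $\Phi'$ follows, since $J$ is affine in $\eta$. This proves (a).

For (b), put $b_i=1+V_i(w)$ and $v_i=g_i(b_i)$. Then $\|v-w\|_1\le\delta'n$ and $\sum|1+V_i(v)-b_i|\le C\delta'n$. By \eqref{gfacts}, \eqref{grad2} and the uniform continuity of $\theta$, the quantity $\|\nabla_yJ(v)\|_1/n$ tends to $0$ with $\delta'$. The coordinates of $v$ and $v^*$ are bounded above and away from zero. Convexity gives
\[
d\eta\sum_i(v_i-v_i^*)(y_i-y_i^*)\le\nabla_yJ(v)\cdot(y-y^*)\le C\|\nabla_yJ(v)\|_1,
\]
and (b) follows.

Replacing $v$ by a large multiple shows that $\Phi(0+)=nU(z)$. The two inequalities in \eqref{gfacts} give $(v_i^*)^m\le(\eta|z_i|^2)^{-1}$. Integrating $\Phi'$ proves (c).

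If $s=0$, then $\Phi=\sum\psi(z_i,\eta)$ by (a), (c), \eqref{psi} and continuity in $z_i$. In general, $W$ increases with $b$, which gives the lower bound in (d). For the upper bound, evaluate $J$ at the minimizer for $s=0$ and use $\theta\le1$.
\end{proof}

\subsection{The Hermitian tensor-generated matrix and large girth}

In this subsection we consider an arbitrary sequence of tensors that satisfy \eqref{hyp} with $\varepsilon\to0$. The parameter $\eta>0$ is fixed, and $o(n)$ denotes a quantity whose ratio to $n$ tends to zero. Let $F(x)=(z\mathcal I-\A(a,c))x^d$. Then $M=D-Z$, where $D$ is diagonal, $Z$ has zero diagonal, and
\[
D_j=\sqrt d\,z_jx_j^{d-1},\qquad Z_{jk}=d^{-1/2}c_e\,x^{e\setminus\{j,k\}}.
\]
Here $e$ is the edge containing $j$ and $k$, if there is one. It is unique because the girth exceeds $2$. We use the symmetric arrays
\[
T_{jkl}=\partial_lZ_{jk},\qquad N_{jkl}=\partial_lM_{jk}.
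\]
Thus $N=-T$ except at the entries $N_{jjj}$, where $T$ vanishes. By \eqref{moments}, $\av{\|N\|_F^2}=O(n)$.

Fix a smooth function $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define the truncation $x^K_j=x_j\,\omega(u_j/K)$.

\begin{lemma}\label{girth}
If $A(x)$ is a matrix with $\|A(x)\|\le C$, then
\[
\av{\Big|\sum T_{jkl}A_{jj'}R_{kk'}R_{ll'}\bar N_{j'k'l'}+\sum|T_{jkl}|^2A_{jj}R_{kk}R_{ll}\Big|}=o(n),
\]
where the sums run over all indices.
\end{lemma}

\begin{proof}
We must show that the terms with $(j',k',l')\ne(j,k,l)$ have a negligible sum.

\emph{Truncation.} By \eqref{moments}, evaluating $M$, $T$ and $N$ at $x^K$ changes them by at most $\gamma_Kn$ in mean squared Frobenius norm, where $\gamma_K\to0$ as $K\to\infty$. Both sums are bounded forms in $T$ and $N$ for the Frobenius norm. We may therefore fix $K$ and evaluate $T$ and $N$ at $x^K$. Write $M'=M(x^K)$ and $R'=R(x^K)$. The resolvent identity gives $\|R-R'\|_F\le C\|M-M'\|_F$.

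\emph{Locality of $R$.} For fixed $k$, the ball of radius $k$ around any vertex is eventually a tree. Root it at its centre. On this ball, the off-diagonal part of $M'$ is the sum of a matrix joining parents to children, its transpose, and a block diagonal matrix with blocks of size at most $d$. The first matrix has at most one nonzero entry in each column, and its rows have bounded $\ell^2$ norm. Hence the restriction of $M'$ to the ball has norm at most $C_K$, independently of $k$. It follows that $\tr(M'^*M')^k\le C_K^{2k}n$ eventually, for each $k$ and uniformly in $x$.

Approximate $1/(\eta+t)$ on $[0,C_K^2]$ by a polynomial $q$. The moment bounds show that $\limsup\|R'-q(M'^*M')\|_F^2/n$ can be made arbitrarily small. The matrix $q(M'^*M')$ joins only vertices at bounded distance. Let $R^\circ$ be obtained from $R$ by deleting the entries between vertices at distance greater than $\ell$. Since the preceding argument applies at every truncation level,
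\[
\lim_{\ell\to\infty}\limsup\ n^{-1}\av{\|R-R^\circ\|_F^2}=0 .
\]
Each pair $(j,k)$ has fewer than $m$ indices $l$ with $T_{jkl}\ne0$. So the $n^2\times n$ flattening of the truncated $T$ has norm at most $C_K$. Replacing $R_{ll'}$ by $R^\circ_{ll'}$ in the first sum therefore costs at most $C_K\sqrt n\,\|R-R^\circ\|_F$. We make this replacement, with $\ell$ fixed.

\emph{Counting.} The matrices $A$, $R$ and $R^\circ$ have bounded entries and Frobenius norm $O(\sqrt n)$. Each term involves an edge $e\supset\{j,k,l\}$, and either an edge $e'\supset\{j',k',l'\}$ or a single vertex $j'=k'=l'$. These objects lie within a bounded distance of each other, hence in a tree. Consider the three pairs $(j,j')$, $(k,k')$, $(l,l')$.

Suppose first that $e'$ is an edge different from $e$. On the path joining them, call the vertex of $e$ and the vertex of $e'$ their gates. If the first member of a pair is not the gate of $e$, then the pair determines $e$, as the first edge of the path between its members. The same holds for the second member and $e'$. Some pair $P_1$ avoids both gates, so it determines $(e,e')$. Another pair $P_2$ avoids the gate of $e$, so it determines $e$. Let $X_1$ and $X_2$ be the matrices in the positions of these pairs. By the Cauchy--Schwarz inequality, the terms with given positions contribute at most
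\[
C_K\Big(\sum|X_1(P_1)|^2\Big)^{1/2}\Big(\sum s_es_{e'}|X_2(P_2)|^2\Big)^{1/2}\le C_K\sqrt n\,\sqrt{\varepsilon Ln}.
\]
In the last sum we used $s_e\le\varepsilon$ and summed $s_{e'}$ over the edges through the second member of $P_2$.

If $j'=k'=l'$, then two of the pairs each determine both $e$ and this vertex. These terms contribute at most $C_K\sqrt\varepsilon\,n$.

If $e'=e$ and the ordered triples differ, then some pair has distinct members and determines $e$. These terms contribute at most $C_K\sqrt n\,(\sum s_e^2)^{1/2}\le C_K\sqrt{\varepsilon L}\,n$. All three bounds are $o(n)$.
\end{proof}

\begin{lemma}\label{key}
Along every such sequence, $\Psi(F,\eta)=\Phi(\eta)+o(n)$.
\end{lemma}

\begin{proof}
We show that $\av{\|x\|^2}=\sum v_i^*+o(n)$ and then integrate in $\eta$.

\emph{Step 1: tame and slow fields.} A \emph{field} is a sequence of smooth maps $f:\C^n\to\C^n$, one for each tensor. We require that its first derivatives have polynomial growth, and that $\av{|f_j|^k}$ be uniformly bounded for each $k$. Put
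\[
[f]^2=\limsup\ n^{-1}\av{\|f\|^2},\qquad Jf=(\partial_kf_j,\ \bar\partial_kf_j)\in\C^{n\times2n}.
\]
Call $f$ \emph{tame} if its coordinates are uniformly bounded and $\av{\|Jf\|_F^2}=O(n)$. Call it \emph{slow} if, in addition, $\av{\|Jf\|_*}=o(n)$. Both classes are preserved by coordinatewise operations that are uniformly $C^1$ on bounded sets. The field $x^K$ is tame.

Put $B=R\bar M$. Since $M$ is symmetric, so is $B$, and $MR=\bar B$. Differentiation gives
\begin{equation}\label{der}
\bar\partial_lR=-R\,\overline{\partial_lM}\,\bar B,\qquad\bar\partial_lB=\eta R\,\overline{\partial_lM}\,\bar R,\qquad\partial_lB=-B(\partial_lM)B .
\end{equation}
Hence $r=(R_{jj})_j$ and $(B_{jj})_j$ are tame.

Let $\Ss(f^1,\dots,f^d)$ be the symmetric multilinear map with $\Ss(v,\dots,v)=V(v)$. If the $f^t$ are tame, then $\Ss(f^1,\dots,f^d)$ is slow. Indeed, its Jacobian is $\sum_tS^tJf^t$ for matrices $S^t$ with $|S^t_{jk}|\le CS_{jk}$. These satisfy $\|S^t\|\le C$ and $\|S^t\|_F^2\le C\varepsilon n$, and $\|S^tJf^t\|_*\le\|S^t\|_F\|Jf^t\|_F$. Define
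\[
\tau_j=1+\frac1{d-1}\sum_{k,l}|T_{jkl}|^2r_kr_l=1+\Ss(r,r,u,\dots,u)_j .
\]

For fields, convergence in $[\,\cdot\,]$ amounts to convergence in probability at a uniformly chosen coordinate, because all moments are bounded. It is therefore preserved by continuous coordinatewise operations of polynomial growth. By H\"older's inequality and $\rho_i^2\le L$, it is also preserved by $\Ss$. We may thus replace $x$ by $x^K$ outside $R$ and $B$, and let $K\to\infty$. In this way $u$ and $D$ are limits of tame fields, and $\tau$ is the limit of slow fields $\tau^K\ge1$.

\emph{Step 2: the diagonal of $R$.} Let $h$ be tame. Since $d\ge2$, Euler's identity gives $Z_{jk}=(d-1)^{-1}\sum_lT_{jkl}x_l$. Let $Y$ be $B$ or $R$. As $T$ is holomorphic, \eqref{stein} yields
\[
\sum_{j,k}\av{h_jZ_{jk}Y_{kj}}=\frac1{d-1}\sum_{j,k,l,l'}\av{T_{jkl}R_{ll'}\,\bar\partial_{l'}(h_jY_{kj})}.
\]
The part in which the derivative falls on $h_j$ is at most $C\av{\|Q\|_F\|Jh\|_F}$, where $Q_{jl}=\sum_kT_{jkl}Y_{kj}$. Two vertices lie in at most one edge, so
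\[
\av{\|Q\|_F^2}\le m\sum_{j,k,l}\av{|T_{jkl}|^2|Y_{kj}|^2}\le(C_K\varepsilon+C\gamma_K)n
\]
for every $K$. This part is therefore $o(n)$. To the other part we apply \eqref{der} and Lemma \ref{girth}, with $A=\diag(h)R$ or $A=\diag(h)\bar B$. We obtain
\begin{align*}
\sum_j\av{h_j(BZ)_{jj}}&=-\eta\sum_j\av{h_j(\tau_j-1)r_j}+o(n),\\
\sum_j\av{h_j(ZR)_{jj}}&=\sum_j\av{h_j(\tau_j-1)\bar B_{jj}}+o(n).
\end{align*}
Now take diagonal entries in $\eta R+BM=I$ and $MR=\bar B$. It follows that the two fields
\[
\eta\tau_jr_j+D_jB_{jj}-1,\qquad\tau_j\bar B_{jj}-D_jr_j
\]
have pairing $o(n)$ with every tame field. They are themselves limits of tame fields, so both have seminorm zero. Eliminating $B_{jj}$ gives
\begin{equation}\label{local}
\big[\big(r_j\,\partial_u\Theta_j(u_j,\tau_j)-1\big)_j\big]=0 .
\end{equation}

\emph{Step 3: the mean of one coordinate.} Write $f\sim f'$ if $\sum_j\av{h_j(f_j-f_j')}=o(n)$ for every slow $h$. The same relation then holds for limits of slow fields.

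Let $\chi_j(u,b)$ be a smooth function of $(u,b,|z_j|^2)$ that vanishes at $u=0$, and suppose that $\chi_j$ and $\partial_u\chi_j$ have polynomial growth. For slow $h$, apply \eqref{stein} to
\[
h_j\,\bar x_j\,\omega(u_j/K)\,\chi_j(u_j,\tau_j^K)/u_j
\]
and sum over $j$. The terms in which $h$ or $\tau^K$ is differentiated total at most $C_K\av{\|Jh\|_*+\|J\tau^K\|_*}=o(n)$. Letting $K\to\infty$ in the remaining terms, we get
\begin{equation}\label{site}
\chi_j(u_j,\tau_j)\sim r_j\,\partial_u\chi_j(u_j,\tau_j).
\end{equation}
The choice $\chi_j=u$ gives $u\sim r$. Next choose
\[
\chi_j(u,b)=e^{\Theta_j(u,b)}\int_u^\infty e^{-\Theta_j(t,b)}\dd t-g_j(b).
\]
Then $|\chi_j|\le1/\eta$ and $\partial_u\chi_j=(\chi_j+g_j)\partial_u\Theta_j-1$. Put $w_j=g_j(\tau_j)$. By \eqref{local} and \eqref{site},
\begin{equation}\label{urw}
u\sim r\sim w .
\end{equation}

\emph{Step 4: closing the equation.} The symmetry of $\Ss$ gives
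\[
\sum_jh_j\,\Ss(f^1,f^2,\dots,f^d)_j=\sum_jf^1_j\,\Ss(h,f^2,\dots,f^d)_j .
\]
If $h$ is slow and each $f^t$ is $u$, $r$ or $w$, then $\Ss(h,f^2,\dots,f^d)$ is a limit of slow fields. By \eqref{urw}, we can therefore replace the arguments in $\tau$ by $w$, one at a time. This gives $\tau\sim1+V(w)$. Both sides are limits of slow fields, so $[\tau-1-V(w)]=0$. Consequently
\[
\sum_j\av{|w_j-g_j(1+V_j(w))|}=o(n).
\]
Lemma \ref{dyson}(b) gives $\sum\av{|w_j-v_j^*|}=o(n)$. Testing \eqref{urw} with $h_j=1$, we conclude that $\av{\|x\|^2}=\sum v_j^*+o(n)$.

Thus $\partial_\eta\Psi-\Phi'=o(n)$ for each $\eta>0$. Both derivatives lie in $[0,dn/\eta]$, so we may integrate this relation over $[\eta,\eta_1]$. By \eqref{lip} and Lemma \ref{dyson}(d),
\[
|\Psi(F,\eta_1)-\Phi(\eta_1)|\le Cn(\eta_1^{-d/2}+\eta_1^{-d}).
\]
Letting $\eta_1\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
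Consider any sequence of data with $\varepsilon\to0$, and write $F_z=(z\mathcal I-\A)x^d$. Since the sequence in Lemma \ref{key} was arbitrary, its conclusion is uniform in $a$. For fixed $\eta$, the functions $\Psi/n$ and $\Phi/n$ are bounded on bounded sets of $z$. Together with Lemma \ref{dyson}(c), this gives, for each disc $E$ and uniformly in $a$,
\begin{equation}\label{L1}
\lim_{\eta\downarrow0}\ \limsup\int_E\big|n^{-1}\Psi(F_z,\eta)-U(z)\big|\dd^2z=0 .
\end{equation}

For (ii), recall that $U_\A(z)=n^{-1}\Psi(F_z,0)$. Lemma \ref{wegner} and \eqref{L1} give $\E\int_E|U_\A-U|\to0$. Taking Laplacians, we see that $\E|\int f\dd\mu_\A-\int f\dd\nu|\to0$ for every smooth $f$ of compact support. The measures $\nu$ are supported in a fixed disc, so $\E\dist(\mu_\A,\nu)\to0$.

For (i), the monotonicity of $\Psi$ in $\eta$ and \eqref{L1} give
\begin{equation}\label{upper}
\int_E(U_\A-U)^+\dd^2z\to0 .
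\end{equation}
Moreover, \eqref{lip} and \eqref{scale} give
\[
U_\A(z)\le\psi(z,\eta)+C\eta^{-d/2}=\log|z|^2+\psi(1,\eta|z|^{-2/d})+C\eta^{-d/2},
\]
where $C$ depends only on $m$ and $L$. With $\eta=|z|^{1/d}$, this shows that $U_\A(z)\le\log|z|^2+o(1)$ as $z\to\infty$, uniformly along the sequence. By Jensen's formula, $\log^+|\lambda|$ is uniformly integrable under the measures $\mu_\A$.

Pass to a subsequence along which $\mu_\A\to\mu$ and $\nu\to\nu_\infty$. By \eqref{upper}, $U_\mu\le U_{\nu_\infty}$. Let $O$ be the unbounded component of the complement of the support of $\nu_\infty$. On $O$, the difference $U_\mu-U_{\nu_\infty}$ is subharmonic and nonpositive. Its mean over a large circle $|z|=t$ is $\int\log^+|\lambda/t|^2\dd\mu\ge0$. By the maximum principle it vanishes on $O$, so $\mu(O)=0$.

By Theorem \ref{support}, the support of $\nu_\infty$ eventually lies within $\delta/2$ of $\G$. Then $\G^\delta$ contains the open $\delta/2$-neighbourhood of $\C\setminus O$, and so $\mu_\A(\G^\delta)\to1$. Thus there is no sequence of counterexamples to (i) or (ii) with $\varepsilon\to0$.
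\end{proof}

\section{Application to random symmetric tensors}

We now replace the girth condition by independence. The smallness assumption is placed on the matrix generated by the variance tensor. No lower bound on the variances is needed.

\begin{theorem}\label{random}
For $m\ge3$, $L\ge1$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $n$ be arbitrary, and let the $c_e$ be independent real or complex random variables with $\E c_e=0$ and $\E|c_e|^2=s_e$. Suppose that
\[
\sum_jS_{ij}\le L,\qquad S_{ij}\le\varepsilon\quad\text{for all }i,j,\qquad\sum_e\E|c_e|^3\le\varepsilon n .
\]
\begin{enumerate}
\item[(i)] For every $a$ with $|a_i|\le L$, we have $\mu_{\A(a,c)}(\G^\delta)\ge1-\delta$ with probability at least $1-\delta$.
\item[(ii)] If $a$ is $L$-spread and independent of $c$, then $\E\dist(\mu_{\A(a,c)},\nu_{a,s})\le\delta$.
\item[(iii)] If each $c_e$ has a rotation-invariant law, then $\E\dist(\mu_{\A(a,c)},\nu_{a,s})\le\delta$ for every $a$ with $|a_i|\le L$.
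\end{enumerate}
\end{theorem}

\begin{proof}
Take a sequence of data with $\varepsilon\to0$ and with deterministic diagonals. Fix $\eta$ and $z$, and regard $\Psi$ as a function of $c$. We first prove that
\begin{equation}\label{rkey}
\E|\Psi(c)-\Phi(\eta)|=o(n),
\end{equation}
by comparing $c$ with a tensor of large girth.

The derivatives of $\Psi$ of orders one to three in the real and imaginary parts of a single $c_e$ are bounded, uniformly over all tensors. To see this, differentiate \eqref{first} under the integral. Changing $c_e$ affects only the $F_i$ with $i\in e$ and an $m\times m$ block of $M$. By the bounds on $R$, $RM^*$ and $MRM^*$, the first two derivatives of $\log p$ are dominated by fixed polynomials in $|x_i|$ and $|F_i|$, $i\in e$. Now apply \eqref{moments}. In particular, the Efron--Stein inequality gives
\[
\operatorname{Var}\Psi(c)\le C\sum s_e\le C\varepsilon n^2 .
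\]
So it suffices to estimate $\E\Psi(c)$.

Fix a small $\beta>0$. Eventually $s_e\le\beta$ for all $e$. Choose independent variables $c_e'$ that have modulus $\sqrt\beta$ with probability $s_e/\beta$, vanish otherwise, and satisfy $\E c_e'=0$ and $\E c_e'^2=\E c_e^2$. This is possible because each point of the closed unit disc is the average of two unimodular numbers, whose square roots can be given random signs. The variables $c_e$ and $c_e'$ have the same moments of order at most two. Replacing them one at a time and using Taylor's formula, we get
\[
|\E\Psi(c)-\E\Psi(c')|\le C(\varepsilon+\sqrt\beta)n .
\]

Let $c''$ be obtained from $c'$ by deleting the edges in cycles of length less than $1/\beta$, and the edges through vertices where $X_i=\sum_{e\ni i}|c_e'|^2$ exceeds $2L$. The expected number of cycles of a fixed length $k\ge2$ is at most
\[
(d/\beta)^k\tr S^k\le(d/\beta)^kL^{k-1}\varepsilon n=o(n).
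\]
Also $\E X_i\le L$ and $\operatorname{Var}X_i\le L\beta$, so $\E[X_i;X_i>2L]\le2\beta$. Hence $\E\sum|c_e'-c_e''|^2\le(2\beta+o(1))n$. By \eqref{lip}, $\E|\Psi(c')-\Psi(c'')|\le C(\sqrt\beta+o(1))n$.

Every realization of $c''$ satisfies \eqref{hyp} with $2L$ and $\beta$ in place of $L$ and $\varepsilon$. Let $\widetilde V$ and $\widetilde\Phi$ correspond to the weights $|c_e''|^2$. By Lemma \ref{key}, $|\Psi(c'')-\widetilde\Phi(\eta)|/n\to0$ uniformly as $\beta\to0$. The same variance and deletion estimates give
\[
\E\sum_i|\widetilde V_i(v^*)-V_i(v^*)|\le C(\sqrt\beta+o(1))n .
\]
Thus $v^*$ almost solves the equation for $c''$. By Lemma \ref{dyson}(a) and (b), $\limsup\E|\widetilde\Phi'-\Phi'|/n\to0$ as $\beta\to0$, at each value of $\eta$. Integrating as before and using Lemma \ref{dyson}(d), we get the same conclusion for $\widetilde\Phi-\Phi$. Letting $\beta\to0$ proves \eqref{rkey}.

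Now \eqref{L1} holds in expectation. Part (ii) follows as in Theorem \ref{main}, with Lemma \ref{wegner} applied conditionally on $c$.

If (i) failed along the sequence, Markov's inequality would allow us to choose realizations that satisfy \eqref{upper} for every disc, have $\sum|c_e|^2=O(n)$, and have $\mu_\A(\G^\delta)<1-\delta$. The proof of Theorem \ref{main}(i) excludes this.

For (iii), let $\xi_1,\dots,\xi_n$ be unimodular. Substituting $\xi_ix_i$ for $x_i$ and multiplying $F_i$ by $\xi_i$ leaves $\Psi$ unchanged. It multiplies $z_i$ by $\xi_i^m$ and $c_e$ by $\xi^e$, so it preserves the law of $c$. Hence $\E\Psi$ depends only on the moduli $|z_i|$, also at $\eta=0$. We may therefore give the $z_i$ independent uniform phases and apply Lemma \ref{wegner} with $L_i=|z-a_i|^{-1}$. These functions of $z$ are locally integrable, uniformly in $a$. Thus $\E\int_E|U_\A-U|\to0$, and (iii) follows.
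\end{proof}

\begin{remark}
In (iii), the moduli may be prescribed and only the phases random. The minimal Ger\v{s}gorin set bounds the spectra of all tensors with given moduli \cite{Varga,LZL}. Under the assumptions of Theorem \ref{random}, the measure $\nu$ describes the spectrum of a typical symmetric one.
\end{remark}

\begin{remark}\label{error}
Parts (i) and (ii) of Theorems \ref{main} and \ref{random} remain true if one adds a deterministic symmetric tensor of squared Frobenius norm at most $\varepsilon n$. Indeed, \eqref{L1} persists by \eqref{lip}, and Lemma \ref{wegner} applies to every symmetric tensor. This allows small means, a small total weight on short cycles, and a small total weight on entries with repeated indices.
\end{remark}

\section{Application to eigenvalue inclusion sets}

\subsection{Inclusion sets from the tensor-generated matrix}

The set $\G$ is defined by an $H$-tensor condition. The method of Xiong and Liu \cite{XL} therefore applies to it.

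\begin{corollary}\label{sets}
For $n\ge2$, the support $\G$ of $\nu$ satisfies
\begin{align*}
\G&\subseteq\big\{z:\ \diag(|z-a_i|^2)-\kappa^2S\ \text{is not an $H$-matrix}\big\}\\
&\subseteq\bigcup_{i\ne j}\big\{z:\ |z-a_i|\,|z-a_j|\le\kappa^2\rho_i\rho_j\big\}\ \subseteq\ \bigcup_i\big\{z:\ |z-a_i|\le\kappa\rho_i\big\}.
\end{align*}
Each of these sets may replace $\G$ in part {\rm(i)} of Theorems \ref{main} and \ref{random}.
\end{corollary}

\begin{proof}
As in \cite[Theorem 1]{XL}, the arithmetic--geometric mean inequality gives $V_i(v)\le\sum_jS_{ij}v_j^d$. This proves the first inclusion. The second holds because a strictly doubly diagonally dominant matrix is an $H$-matrix \cite{Varga}. The third is immediate.
\end{proof}

\subsection{Examples}

For $m=3,4,5$, the constant $\kappa$ is approximately $0.886$, $0.844$ and $0.822$.

\begin{example}
Let $\A$ be the adjacency tensor of a $\Delta$-regular $m$-uniform hypergraph, so that $c_e=1$ on the edges. Let $\Delta$ and the girth tend to infinity. For $\A/\sqrt\Delta$ we have $a=0$ and $\rho_i=1$. By \eqref{euler}, the vector $v=(1,\dots,1)$ is critical in \eqref{U}, so $\nu=\mu_m$. Theorem \ref{main}(i) shows that all but a vanishing fraction of the eigenvalues of $\A$ satisfy
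\[
|\lambda|\le(\kappa+o(1))\sqrt\Delta ,
\]
whereas the spectral radius is $\Delta$.

Now add independent variables, uniform on $[-t,t]$, to the diagonal of $\A/\sqrt\Delta$. As $t\to0$, the measure $\nu_{a,s}$ tends to $\mu_m$ uniformly. This follows from Lemma \ref{dyson}(c) and the uniform continuity of $\Phi(\eta)/n$ in the centres. Hence, if $t\to0$ slowly enough, the eigenvalue distribution converges in probability to $\mu_m$. In particular, the $H$-eigenvalues of these perturbed real symmetric tensors form a vanishing fraction of the spectrum.

By Theorem \ref{random} and Remark \ref{error}, the bound and the perturbed limit law also hold in probability for Erd\H{o}s--R\'enyi hypergraphs whose edge probability tends to zero and whose mean degree $\Delta$ tends to infinity, however slowly.
\end{example}

\begin{example}
Suppose that the vertices form $m$ classes, each edge has one vertex in each class, and $\rho_i=1$ for all $i$. The classes then have equal size. Let $a_i=\alpha_k$ on class $k$, and put $P(z)=\prod_k(z-\alpha_k)$. Taking $v_i=|z-\alpha_k|^{-2/m}$ on class $k$ makes all the ratios $V_i(v)/(v_i^d|z-a_i|^2)$ equal to $|P(z)|^{-2/m}$. This vector is critical in \eqref{U}, so
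\[
U(z)=W\big(|P(z)|^{1/m},1\big),\qquad\G=\{z:\ |P(z)|\le\kappa^m\}.
\]
Thus $\nu$ fills a lemniscate of degree $m$, the natural analogue of an oval of Cassini.
\end{example}

\section*{Conclusions}

Consider a symmetric tensor of the form \eqref{form}, with order at least three, bounded diagonal and $\ell^2$ row sums, small off-diagonal entries and large girth. For most diagonals, the squared moduli of the off-diagonal entries determine its eigenvalue distribution up to a small error. The law is obtained by minimizing over diagonal scalings, and its support is given exactly by an $H$-tensor condition. The same law governs independent entries under the assumptions of Theorem \ref{random}.

We have not proved the full law for a fixed diagonal together with deterministic or real random off-diagonal entries. In those cases we obtain only the inclusion statement (i). It would be interesting to know whether the full law holds there too, and to find explicit rates.

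\end{document}
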